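# THE PRICE OF THE FRACTION-TO-THE-BOUNDARY RULE FOR LIPSCHITZ COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some logarithmic-quadratic proximal methods keep their iterates positive by a damping step, which enforces $x^{k+1}\ge\tau x^k$. We ask how many evaluations of $F$ the best deterministic method needs to solve a nonlinear complementarity problem under this rule. Let $F$ be $1$-Lipschitz on $\mathbb R^n$, with $n$ unrestricted, and let $R$ bound both $\|F(x^0)\|$ and the distance from $x^0$ to a solution. Let $\varepsilon$ be the target for the Euclidean natural residual, let $\Lambda=R/\varepsilon$ be large, and let $1/2\le\tau<1$. If $F$ is monotone on $\mathbb R^n$, the price of the rule is additive: $O(\Lambda)+(2+o(1))\log\Lambda/\log(1/\tau)$ evaluations suffice, and neither the order of the first term nor the constant $2$ can be improved. If $F$ is only pseudomonotone, the price is multiplicative: the optimal number is $\Lambda^2/\log(1/\tau)$ up to a factor $O(\log^2\Lambda)$.

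**Keywords.** Nonlinear complementarity problems; Fraction-to-the-boundary rule; Pseudomonotone operators; Oracle complexity.

## 1. INTRODUCTION

Given $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a point with

$$x\ge0,\qquad F(x)\ge0,\qquad \langle x,F(x)\rangle=0. \tag{1.1}$$

We assume throughout that (1.1) is solvable and that $F$ is Lipschitz continuous. Rescaling $F$ does not change the solutions, so we take the Lipschitz constant to be $1$. With $P$ the projection onto $\mathbb R^n_+$, accuracy is measured by the natural residual

$$r_F(x)=\|\min\{x,F(x)\}\|=\|x-P[x-F(x)]\|.$$

Suppose that $x^0$ lies within distance $R$ of a solution, and put $\Lambda=R/\varepsilon$. For pseudomonotone $F$, the extragradient method [14] reaches $r_F\le\varepsilon$ in $O(\Lambda^2)$ steps [8]. For monotone $F$, anchored variants need only $O(\Lambda)$ steps, and this order is optimal [5, 17, 21]. These methods may jump to the boundary of the orthant in one step.

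The logarithmic-quadratic proximal (LQP) method of Auslender, Teboulle and Ben-Tiba [2] stays in the interior, as does its prediction-correction form due to He, Liao and Yuan [13]. In the explicit version of the LQP method of Bnouhachem and Qin [3, (3.9) and (3.3)], positivity comes from two damped projections,

$$\tilde x^k=\rho x^k+(1-\rho)P\Big[x^k-\tfrac{\beta_k}{1+\mu}F(x^k)\Big],\qquad x^{k+1}=\tau x^k+(1-\tau)P\Big[x^k-\tfrac{\alpha_k}{1+\mu}F(\tilde x^k)\Big], \tag{1.2}$$

where $\rho,\tau,\mu\in(0,1)$. The iterates therefore satisfy

$$x^{k+1}\ge\tau x^k, \tag{1.3}$$

which is the fraction-to-the-boundary rule of interior-point methods [19]. In a traffic equilibrium problem, (1.3) says that at most a share $1-\tau$ of the flow on any path may leave it in one step.

The progress per step guaranteed in [3] is proportional to $1-\tau$, and the experiments there use $\tau=0.01$. Splitting each step of an undamped method into short steps also multiplies its cost by a factor of order $1/(1-\tau)$ or more. This raises a question which, to our knowledge, has not been studied: *must every method that obeys (1.3) pay this factor?* We impose (1.3) on consecutive evaluation points. Otherwise a method could leave its nominal iterate near the origin and work with unrestricted trial points.

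The closest results concern methods that evaluate $F$ only at running averages, since these obey (1.3) with a factor that tends to $1$. Nesterov and Shikhman [18] and Cutkosky [7] gave such methods for convex minimization. Cai, Luo, Wei and Zheng [4] obtained a gap of order $1/k$ for zero-sum polymatrix games, by a reduction that relies on the linearity of $F$. Harks [12] analyzed Frank–Wolfe iterations for nonlinear monotone maps on polytopes under a coercivity condition.

In this paper we show that the answer depends on whether $F$ is monotone or, as in [3], only pseudomonotone. Let $N_m$ and $N_p$ be the optimal worst-case costs of deterministic methods under (1.3) in these two cases. The hypotheses on $F$ are imposed on all of $\mathbb R^n$, the dimension is unrestricted, and we also require $\|F(x^0)\|\le R$. We prove that there is an absolute constant $C$ such that, for all large $\Lambda$ and all $\tau\in[1/2,1)$,

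$$\max\Big\{\frac\Lambda C,\ \frac{2\log\Lambda-C\log\log\Lambda}{\log(1/\tau)}\Big\}\le N_m\le C\Lambda+\frac{2\log\Lambda+C\log\log\Lambda}{\log(1/\tau)}, \tag{1.4}$$

$$\frac{\Lambda^2}{C\log^2\Lambda\,\log(1/\tau)}\le N_p\le\frac{C\Lambda^2}{\log(1/\tau)}. \tag{1.5}$$

For monotone maps, the rule thus costs only a constant factor until $1-\tau$ falls below $(\log\Lambda)/\Lambda$. Far below that level, the cost is asymptotically *twice* the time that one coordinate needs to fall from $R$ to $\varepsilon$. For pseudomonotone maps, the factor $1/(1-\tau)$ cannot be avoided. Section 3 proves the upper bounds and Section 4 the lower bounds.

## 2. PRELIMINARIES

The norm $\|\cdot\|$ is Euclidean, logarithms are natural, and $\mathbf 1=(1,\dots,1)^T$.

**Definition 2.1.** A map $F$ is $\lambda$-*strongly monotone* if $\langle F(y)-F(x),y-x\rangle\ge\lambda\|y-x\|^2$ for all $x,y\in\mathbb R^n$, and *monotone* if this holds with $\lambda=0$. It is *pseudomonotone* if $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),y-x\rangle\ge0$ for all $x,y\in\mathbb R^n$.

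If $F$ is pseudomonotone and $x^*$ solves (1.1), then

$$\langle F(x),x-x^*\rangle\ge0\qquad\text{for all }x\ge0. \tag{2.1}$$

**Definition 2.2.** An $R$-*instance* is a pair $(F,x^0)$, in any dimension, such that $F$ is $1$-Lipschitz on $\mathbb R^n$, $x^0>0$, $\|F(x^0)\|\le R$, and (1.1) has a solution $x^*$ with $\|x^0-x^*\|\le R$.

A $\tau$-*damped method* is a deterministic procedure that is given $x^0,R,\varepsilon,\tau$ and chooses $x^{k+1}\ge\tau x^k$ after seeing $F(x^0),\dots,F(x^k)$. Its *cost* is the first $k$ with $r_F(x^k)\le\varepsilon$. We denote by $N_m$ and $N_p$ the least worst-case cost over monotone and over pseudomonotone $R$-instances, respectively.

The substitution $(F,x^0)\mapsto(tF(\cdot/t),tx^0)$ shows that $N_m$ and $N_p$ depend only on $\Lambda$ and $\tau$. They are nondecreasing in both.

For $x\ge0$ and $\lambda>0$, the regularized gap function of Fukushima [10] is

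$$\Gamma(x;G,\lambda)=\max_{y\ge0}\Big\{\langle G(x),x-y\rangle-\frac\lambda2\|y-x\|^2\Big\}.$$

It is nonincreasing in $\lambda$ and depends on $G$ only through $G(x)$. If $G$ is continuous and $\lambda$-strongly monotone with $\lambda>0$, its NCP has a unique solution [9, Theorem 2.3.3], which we denote by $x_G$. The following facts are standard.

**Lemma 2.1.** *Let $x\ge0$.*

(i) $\frac12r_G(x)^2\le\Gamma(x;G,1)\le\frac12\|G(x)\|^2$.

(ii) *If $G$ is $L$-Lipschitz and $\lambda$-strongly monotone with $\lambda>0$, then*

$$\langle G(x),x-x_G\rangle\ge\lambda\|x-x_G\|^2,\qquad \Gamma(x;G,\lambda)\ge\frac\lambda2\|x-x_G\|^2,\qquad \|x-x_G\|\le\frac{1+L}\lambda\,r_G(x).$$

*Proof.* For $\lambda=1$, the function maximized in $\Gamma$ is $1$-strongly concave, vanishes at $y=x$, and has maximizer $P[x-G(x)]$. This gives the first inequality in (i). Dropping the constraint $y\ge0$ gives the second.

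The first inequality in (ii) follows from $\langle G(x_G),x-x_G\rangle\ge0$, and the second follows on taking $y=x_G$. For the third, put $e=\min\{x,G(x)\}$. The vectors $x-e$ and $G(x)-e$ are nonnegative and orthogonal, so $\langle G(x)-e-G(x_G),x-e-x_G\rangle\le0$. Expanding gives $\lambda\|x-x_G\|^2\le(1+L)\|e\|\|x-x_G\|$. ∎

The next lemma bounds a second difference of $G$ by the slack in the monotonicity inequality. It will take the place of the linearity used in [4].

**Lemma 2.2.** *Let $G$ be monotone and $L$-Lipschitz on $\mathbb R^n$. For $x,y_1,y_2\in\mathbb R^n$ and $b_1,b_2\ge0$, put*

$$d=\sum_ib_i(y_i-x),\qquad w=\sum_ib_i\big(G(y_i)-G(x)\big),\qquad S=\sum_ib_i\langle G(y_i)-G(x),y_i-x\rangle.$$

*Then, for every $v\in\mathbb R^n$,*

$$\langle w,v\rangle\le S+L\|v\|\|d\|+(b_1+b_2)L\|v\|^2.$$

*Proof.* Let $f=G(x+v)-G(x)$, so that $\|f\|\le L\|v\|$. Monotonicity gives $\langle G(y_i)-G(x)-f,\ y_i-x-v\rangle\ge0$. Summing with the weights $b_i$, we get $S-\langle w,v\rangle-\langle f,d\rangle+(b_1+b_2)\langle f,v\rangle\ge0$. ∎

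## 3. THE ITERATIVE METHODS AND CONVERGENCE RESULTS

In this section $1/2\le\tau<1$. We first describe an inner method for a map $G$ that is monotone and $L$-Lipschitz on $\mathbb R^n$. Given $x^0>0$ and $A_0>0$, put $u^0=G(x^0)$ and, for $k\ge1$,

$$a_k=\min\Big\{\frac1{16L},\ \frac{1-\tau}\tau A_{k-1}\Big\},\qquad A_k=A_{k-1}+a_k.$$

**Prediction step:**

$$p^k=P\big[x^0-A_{k-1}G(x^{k-1})-a_ku^{k-1}\big]. \tag{3.1}$$

**Correction step:**

$$x^k=\frac{A_{k-1}x^{k-1}+a_kp^k}{A_k},\qquad u^k=\frac{A_kG(x^k)-A_{k-1}G(x^{k-1})}{a_k}. \tag{3.2}$$

**Remark 3.1.** The map is evaluated only at the points $x^k$, and (1.3) holds because $A_{k-1}/A_k\ge\tau$. Each step either adds $1/(16L)$ to $A_{k-1}$ or divides it by $\tau$. Hence, for $A>A_0$, the first index with $A_k\ge A$ satisfies

$$k\le1+16LA+\frac{\log(A/A_0)}{\log(1/\tau)}. \tag{3.3}$$

**Remark 3.2.** The vector $u^k$ comes from the reduction in [4], and (3.1) is an optimistic step in the sense of [20]. If $G$ is affine, then $u^k=G(p^k)$. For nonlinear $G$, the difference $u^k-u^{k-1}$ need not be small even when $p^k=p^{k-1}$. Lemma 2.2 deals with this, and it is the only place where the assumptions on $G$ are used outside the orthant.

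**Lemma 3.1.** *For all $k\ge0$ and $y\ge0$, the inner method satisfies*

$$A_k\langle G(x^k),x^k-y\rangle\le2A_0\,\Gamma(x^0;G,1/A_0)+\tfrac12\|y-x^0\|^2.$$

*Proof.* Write $g^k=G(x^k)$ and

$$\psi_k(y)=A_k\langle g^k,x^k-y\rangle-\tfrac12\|y-x^0\|^2.$$

Let $z^k$ maximize $\psi_k$ on $\mathbb R^n_+$. Put $\Phi_k=\psi_k(z^k)$ and $e^k=p^k-z^k$, where $p^0=x^0$. Put also $\sigma_0=0$ and

$$\sigma_k=\frac{A_{k-1}A_k}{a_k}\langle g^k-g^{k-1},x^k-x^{k-1}\rangle\ge0\qquad(k\ge1).$$

Expanding $\langle a_ku^k,a_kp^k\rangle$ by (3.2) gives $a_k\langle u^k,p^k\rangle=A_k\langle g^k,x^k\rangle-A_{k-1}\langle g^{k-1},x^{k-1}\rangle+\sigma_k$. Therefore

$$\psi_k(y)=\psi_{k-1}(y)+a_k\langle u^k,p^k-y\rangle-\sigma_k. \tag{3.4}$$

By (3.1), $p^k$ maximizes $\psi_{k-1}(y)+a_k\langle u^{k-1},p^k-y\rangle$ over $y\ge0$. Using strong concavity twice, we obtain

$$\psi_{k-1}(z^k)+a_k\langle u^{k-1},e^k\rangle\le\psi_{k-1}(p^k)-\tfrac12\|e^k\|^2\le\Phi_{k-1}-\tfrac12\|p^k-z^{k-1}\|^2-\tfrac12\|e^k\|^2.$$

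Together with (3.4) at $y=z^k$, this yields

$$\Phi_k\le\Phi_{k-1}-\sigma_k+a_k\langle u^k-u^{k-1},e^k\rangle-\tfrac12\|p^k-z^{k-1}\|^2-\tfrac12\|e^k\|^2. \tag{3.5}$$

Set $A_{-1}=0$, $a_0=A_0$ and $x^{-1}=x^0$. Since $\tau\ge1/2$, we have $a_k\le2a_{k-1}$ for all $k\ge1$. Apply Lemma 2.2 with

$$x=x^{k-1},\quad y_1=x^k,\quad y_2=x^{k-2},\quad b_1=A_k/a_k,\quad b_2=A_{k-2}/a_{k-1}.$$

By (3.2), $u^k=g^{k-1}+b_1(g^k-g^{k-1})$ and $u^{k-1}=g^{k-1}-b_2(g^{k-2}-g^{k-1})$. The same identities hold with $p,x$ in place of $u,g$. Hence

$$w=u^k-u^{k-1},\quad d=p^k-p^{k-1},\quad S=\frac{\sigma_k+\sigma_{k-1}}{A_{k-1}},\quad b_1+b_2=\frac{A_{k-1}}{a_k}+\frac{A_{k-1}}{a_{k-1}}\le\frac{3A_{k-1}}{a_k}.$$

Take $v=2a_ke^k/A_{k-1}$. Since $La_k\le1/16$ and $\|d\|\le\|p^k-z^{k-1}\|+\|e^{k-1}\|$, we get

$$\begin{aligned}a_k\langle u^k-u^{k-1},e^k\rangle&\le\tfrac12(\sigma_k+\sigma_{k-1})+La_k\|e^k\|\|d\|+6La_k\|e^k\|^2\\&\le\tfrac12(\sigma_k+\sigma_{k-1})+\tfrac7{16}\|e^k\|^2+\tfrac1{32}\|p^k-z^{k-1}\|^2+\tfrac1{32}\|e^{k-1}\|^2.\end{aligned}$$

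By (3.5), the sequence $\Phi_k+\frac12\sigma_k+\frac1{16}\|e^k\|^2$ is therefore nonincreasing. From $0=\psi_0(x^0)\le\Phi_0-\frac12\|e^0\|^2$ we conclude that $\Phi_k\le2\Phi_0=2A_0\Gamma(x^0;G,1/A_0)$. ∎

**Lemma 3.2.** *Suppose in addition that $G$ is $\lambda$-strongly monotone with $\lambda>0$, that $A_0\Gamma(x^0;G,1/A_0)\le D^2$, and that $\|x^0-x_G\|^2\le2D^2$. If $K\ge3$ and $A_k\ge K/\lambda$, then*

$$\|x^k-x^0\|\le3D\qquad\text{and}\qquad\Gamma(x^k;G,\lambda)\le8\lambda D^2/K.$$

*Proof.* Lemma 3.1 with $y=x_G$ and Lemma 2.1(ii) give $K\|x^k-x_G\|^2\le3D^2$. Thus $\|x^k-x^0\|^2\le(1+\sqrt2)^2D^2\le6D^2$. For any $y\ge0$, we then have $\frac12\|y-x^0\|^2\le\|y-x^k\|^2+6D^2$, and Lemma 3.1 gives

$$\langle G(x^k),x^k-y\rangle\le\frac\lambda K\big(8D^2+\|y-x^k\|^2\big).$$

As $K\ge2$, the second assertion follows. ∎

We now combine the inner method with recursive regularization, a device due to Allen-Zhu [1] and carried over to minimax problems by Chen and Luo [6]. Each restart costs $O(1/\log(1/\tau))$ extra steps. To obtain the constant $2$, we let the regularization grow doubly exponentially, so that there are few restarts.

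**Theorem 3.1.** *There is an absolute constant $C$ such that, for $1/2\le\tau<1$ and all large $\Lambda$,*

$$N_m\le C\Lambda+\frac{2\log\Lambda+C\log\log\Lambda}{\log(1/\tau)}.$$

*Proof.* We may take $R=1$ and $\varepsilon=1/\Lambda$. Put

$$\lambda_{-1}=0,\qquad\lambda_0=\varepsilon/7,\qquad\lambda_{j+1}=\min\big\{1,\ 2\lambda_j\sqrt{\lambda_j/\lambda_0}\big\},$$

and let $J$ be the first index with $\lambda_J=1$. For $j<J$ we have $4\lambda_j/\lambda_0=4^{(3/2)^j}$ and $\lambda_j\ge2^j\lambda_0$. In particular, $J=O(\log\log\Lambda)$.

Let $w^0=x^0$ and define

$$G_j(x)=F(x)+\sum_{i=0}^j(\lambda_i-\lambda_{i-1})(x-w^i),\qquad K_j=\frac{32\lambda_{j+1}}{\lambda_j},\qquad D_j=\frac{\lambda_0}{2^j\lambda_j}.$$

The map $G_j$ is $\lambda_j$-strongly monotone and $2$-Lipschitz. For $j=0,\dots,J-1$, stage $j$ runs the inner method on $G_j$ from $w^j$ until $A_k\ge K_j/\lambda_j$, and its last iterate is $w^{j+1}$. We use $A_0=1$ in stage $0$ and $A_0=1/\lambda_j$ in stage $j\ge1$. Each stage starts where the previous one ended, so the whole procedure is $\tau$-damped.

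We claim that Lemma 3.2 applies to stage $j$ with $D=D_j$. For $j=0$, Lemma 2.1(i) gives $\Gamma(x^0;G_0,1)\le1/2$. Moreover, $z=x_{G_0}$ satisfies

$$0\le\langle G_0(z),x^*-z\rangle\le\lambda_0\langle z-x^0,x^*-z\rangle$$

by (2.1), whence $\|z-x^0\|\le\|x^*-x^0\|\le1$. Suppose that the claim holds for stage $j$. Since $G_{j+1}(w^{j+1})=G_j(w^{j+1})$,

$$\Gamma(w^{j+1};G_{j+1},\lambda_{j+1})\le\Gamma(w^{j+1};G_j,\lambda_j)\le8\lambda_jD_j^2/K_j=\lambda_{j+1}D_{j+1}^2. \tag{3.6}$$

With Lemma 2.1(ii), this gives both hypotheses for the next stage.

By (3.6) and Lemma 2.1(i), $r_{G_J}(w^J)\le\sqrt2D_J\le\lambda_0$. Furthermore,

$$\|G_J(w^J)-F(w^J)\|=\Big\|\sum_{j<J}\lambda_j(w^{j+1}-w^j)\Big\|\le3\sum_{j<J}\lambda_jD_j\le6\lambda_0.$$

As $P$ is nonexpansive, $r_F(w^J)\le7\lambda_0=\varepsilon$.

It remains to count the steps. We have $\prod_{j<J}K_j=32^J/\lambda_0$, and in stage $0$ the ratio $A/A_0$ contains one more factor $1/\lambda_0$. By (3.3), the total is at most

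$$J+1024\sum_{j<J}\frac{\lambda_{j+1}}{\lambda_j^2}+\frac{2\log(1/\lambda_0)+J\log32}{\log(1/\tau)}.$$

Here $\lambda_{j+1}/\lambda_j^2\le2^{1-j/2}/\lambda_0$, so the middle term is $O(\Lambda)$. ∎

For pseudomonotone maps, we damp the forward-reflected-backward method of Malitsky and Tam [15] by a fixed factor and then subdivide its steps.

**Theorem 3.2.** *For $1/2\le\tau<1$,*

$$N_p\le\lceil130\Lambda^2\rceil\,M,\qquad\text{where }M=\Big\lceil\frac{\log100}{\log(1/\tau)}\Big\rceil.$$

*Proof.* Let $\theta=1/100$, $v^0=x^0$ and $f^0=0$, and write $g^k=F(x^k)$. For $k\ge1$ define

$$v^k=P\big[v^{k-1}-\tfrac18g^{k-1}-f^{k-1}\big],\qquad x^k=\theta x^{k-1}+(1-\theta)v^k,\qquad f^k=\tfrac18(g^k-g^{k-1}).$$

A $\tau$-damped method can pass from $x^{k-1}$ to $x^k$ through the $M$ points $v^k+\theta^{i/M}(x^{k-1}-v^k)$, $1\le i\le M$. It therefore suffices to prove that $\sum_{k=1}^Nr_F(x^k)^2\le130R^2$ for every $N$.

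Put $q^k=v^k-f^k$ and $e^k=x^k-v^k$. Let $\omega^0=-g^0/8$ and $\omega^k=q^k-q^{k-1}$ for $k\ge1$, and put $\nu^k=\omega^k+g^k/8$. Then $\nu^0=0$. For $k\ge1$, $\nu^k$ is $v^k$ minus the argument of the projection, so

$$\nu^k\ge0,\qquad\langle\nu^k,v^k\rangle=0. \tag{3.7}$$

For a sequence $y$ write $|y|=(\sum_{k=1}^N\|y^k\|^2)^{1/2}$. Let $W=|\omega|$ and $d^k=v^k-v^{k-1}$. From $e^k=\theta(e^{k-1}-d^k)$ and $x^k-x^{k-1}=-99e^k$ we get $|e|\le|d|/99$ and $|f|\le|d|/8$. Also $|d|\le W+2|f|$. Hence

$$|d|\le4W/3,\qquad|f|\le W/6,\qquad|e|\le W/74.$$

Let $\gamma_k=\langle\nu^k,x^k\rangle=\langle\nu^k,e^k\rangle\ge0$. Since $\langle\nu^{k-1},e^k\rangle=\theta\langle\nu^{k-1},x^{k-1}-v^k\rangle\le\theta\gamma_{k-1}$, we have

$$\gamma_k\le\theta\gamma_{k-1}+\langle\omega^k-\omega^{k-1}+f^k,e^k\rangle.$$

Summing and using $\|\omega^0\|\le R/8$, we obtain

$$\sum_{k=1}^N\gamma_k\le\frac{100}{99}\Big(\frac{13W}6+\frac R8\Big)\frac W{74}\le\frac{W^2+R^2}{30}.$$

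By (2.1) and (3.7),

$$0\le\tfrac18\langle g^k,x^k-x^*\rangle\le\gamma_k-\langle\omega^k,q^k-x^*\rangle-\langle\omega^k,f^k+e^k\rangle.$$

Here $2\langle\omega^k,q^k-x^*\rangle=\|q^k-x^*\|^2-\|q^{k-1}-x^*\|^2+\|\omega^k\|^2$. Summation gives

$$\frac{W^2}2\le\frac{R^2}2+\Big(\frac16+\frac1{74}\Big)W^2+\frac{W^2+R^2}{30},$$

so $W^2\le2R^2$. Finally, $\min\{v^k,8\nu^k\}=0$ by (3.7), while $x^k=v^k+e^k$ and $g^k=8\nu^k-8\omega^k$. Thus $\sum_{k=1}^Nr_F(x^k)^2\le|e|^2+64W^2\le130R^2$. ∎

## 4. WORST-CASE EXAMPLES

The results of this section hold for every $\tau\in(0,1)$. The first example is the classical chain argument [17], moved into the orthant. It makes no use of (1.3).

**Example 4.1.** Let $T\ge2$, $n=2T$, $q=1-1/T$ and $x^0=3\sqrt T\,\mathbf 1$. For orthonormal vectors $u_1,\dots,u_T$, put

$$F(x)=\frac12\Big(x-x^0-u_1-q\sum_{j<T}\langle x-x^0,u_j\rangle u_{j+1}\Big).$$

This map is $1$-Lipschitz and $1/(2T)$-strongly monotone, and it vanishes at $x^*=x^0+\sum_jq^{j-1}u_j>0$. So we have an $R$-instance with $R=\sqrt T$.

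Given a method, choose $u_{k+1}$ orthogonal to $u_1,\dots,u_k$ and to $x^1-x^0,\dots,x^k-x^0$. This is consistent, because $F(x^k)$ then involves only $u_1,\dots,u_{k+1}$. For $k<T$,

$$2\sum_{j=1}^Tq^{T-j}\langle F(x^k),u_j\rangle=\langle x^k-x^0,u_T\rangle-q^{T-1}=-q^{T-1},$$

and hence $\|F(x^k)\|>\varepsilon:=1/(6\sqrt T)$. On the other hand, if $x\ge0$ and $r_F(x)\le\varepsilon$, then Lemma 2.1(ii) gives $\|x-x^*\|\le\sqrt T$. All coordinates of $x$ then exceed $\varepsilon$, so $r_F(x)=\|F(x)\|$. The cost is therefore at least $T$, while $R/\varepsilon=6T$.

The other two examples force a method to raise a coordinate before it can learn that this coordinate must come down. Split the coordinates of $\mathbb R^{2T}$ into $T$ pairs. A *pattern* selects one coordinate in each pair. We write $c_j(x)$ for the selected coordinate of pair $j$ and $\bar c_j(x)$ for the other. The sum $c_j+\bar c_j$ does not depend on the pattern.

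**Lemma 4.1.** *Let $h,\gamma_1,\dots,\gamma_T>0$. Suppose that each pattern determines a map $F$ and sets $\mathbb R^{2T}_+\supseteq U_1\supseteq\dots\supseteq U_{T+1}$ such that, for $1\le j\le T$:*

(a) *the set $U_j$, and the information received at any point of $\mathbb R^{2T}_+\setminus U_j$, depend only on the selections in the first $j-1$ pairs;*

(b) *$\max\{c_j,\bar c_j\}\ge h$ on $U_j$, and $c_j\le\gamma_jh$ on $U_{j+1}$.*

*Then, for every $\tau$-damped method started at $\mathbf 1$, there is a pattern for which $x^k\in U_{T+1}$ implies $\tau^k\le\gamma_1\cdots\gamma_T$.*

*Proof.* Let $k_j$ be the first index with $x^{k_j}\in U_j$. Suppose that the first $j-1$ selections have been made. By (a), $k_j$ and $x^{k_j}$ do not depend on the remaining ones. If $k_j=\infty$, the method never enters $U_{T+1}$ and we are done. Otherwise, select in pair $j$ a coordinate of $x^{k_j}$ that is at least $h$.

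For the resulting pattern we may assume that $k_{T+1}<\infty$. Then $k_1\le\dots\le k_{T+1}$, and (1.3) and (b) give $\tau^{k_{j+1}-k_j}h\le c_j(x^{k_{j+1}})\le\gamma_jh$. Multiplying over $j$ proves the lemma. ∎

Recall that, for a convex $f:\mathbb R^n\to\mathbb R$, the point $y=\operatorname{prox}_f(x)$ minimizes $f+\frac12\|\cdot-x\|^2$ and satisfies $x-y\in\partial f(y)$. The map $x\mapsto x-\operatorname{prox}_f(x)$ is the $1$-Lipschitz gradient of a convex function [16]. Hiding information in a smoothed maximum is a known technique [11]. Here the slopes are squared from one level to the next, and this produces the constant $2$.

**Example 4.2.** Let $0<\eta_1\le1/27$ and $\eta_{j+1}=\eta_j^2$. Put $s_i=c_i+\bar c_i-4$ and

$$f_j=\max\Big\{\frac12\sum_{i=1}^Ts_i^2,\ \eta_1c_1,\dots,\eta_{j-1}c_{j-1}\Big\}\quad(1\le j\le T+1),\qquad F(x)=x-\operatorname{prox}_{f_{T+1}}(x).$$

The point with $c_i=0$ and $\bar c_i=4$ for all $i$ minimizes $f_{T+1}$, so $F$ vanishes there. Thus $(F,\mathbf 1)$ is a monotone $R$-instance with $R=4\sqrt T$.

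**Theorem 4.1.** *There is an absolute constant $C$ such that, for $0<\tau<1$ and all large $\Lambda$,*

$$N_m\ge\max\Big\{\Big\lfloor\frac\Lambda6\Big\rfloor,\ \frac{2\log\Lambda-C\log\log\Lambda}{\log(1/\tau)}\Big\}.$$

*Proof.* Example 4.1 gives the first bound. For the second, we apply Lemma 4.1 to Example 4.2 with

$$U_j=\{x\ge0:\ f_j(\operatorname{prox}_{f_j}(x))<6\eta_j\}.$$

If $y=\operatorname{prox}_{f_j}(x)$, then $x-y$ is a convex combination of the gradients of the pieces of $f_j$ that are active at $y$. Let $\theta_0$ be the weight of the quadratic piece and $\theta_i$ that of $\eta_ic_i$, with $\theta_i=0$ for $i\ge j$. Then

$$\bar c_i(x-y)=\theta_0s_i(y),\qquad c_i(x-y)=\theta_0s_i(y)+\theta_i\eta_i. \tag{4.1}$$

*Condition (a).* Let $x\ge0$ lie outside $U_j$, let $y=\operatorname{prox}_{f_j}(x)$, and put $v=f_j(y)\ge6\eta_j$. By (4.1), $\bar c_i(y)\ge-|s_i(y)|$, so

$$c_i(y)\le4+2|s_i(y)|\le5+s_i(y)^2\le5+2v.$$

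Hence $\eta_ic_i(y)\le\eta_j(5+2v)\le v$ for $j\le i\le T$. For every $l\ge j$, we thus have $f_l\ge f_j$ with equality at $y$, and so $\operatorname{prox}_{f_l}(x)=y$. It follows that $x\notin U_l$ and $F(x)=x-y$. This proves (a) and shows that the sets are nested.

*Condition (b).* For $x\in U_j$ and $y=\operatorname{prox}_{f_j}(x)$, we have $|s_j(y)|\le\sqrt{12\eta_j}\le2/3$. By (4.1),

$$c_j(x)+\bar c_j(x)=4+(1+2\theta_0)s_j(y)\ge2.$$

For $x\in U_{j+1}$ and $y=\operatorname{prox}_{f_{j+1}}(x)$, we have $c_j(y)\le6\eta_j$ and $|s_j(y)|\le\sqrt{12}\,\eta_j$. Then (4.1) gives $c_j(x)\le10\eta_j$. So (b) holds with $h=1$ and $\gamma_j=10\eta_j$.

*The residual.* Put $\varepsilon=\eta_T/8$. We show that $x\ge0$ and $r_F(x)\le\varepsilon$ imply $x\in U_{T+1}$. Let $y=x-F(x)$ and $e=\min\{x,F(x)\}$. The vectors $e$ and $F(x)$ agree in every coordinate in which $y$ is nonnegative.

If $s_i(y)\le0$, then $\bar c_i(e)=\theta_0s_i(y)$. If $s_i(y)>0$, then $y$ has a positive coordinate in pair $i$, and that coordinate of $e$ is at least $\theta_0s_i(y)$. Therefore

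$$\theta_0^2\sum_is_i(y)^2\le\varepsilon^2. \tag{4.2}$$

If $i\ge1$ and $\theta_i>0$, then $\eta_ic_i(y)=f_{T+1}(y)\ge0$, so $c_i(F(x))=c_i(e)\le\varepsilon$. By (4.1) and (4.2), $\theta_i\eta_i\le2\varepsilon$. Hence $\sum_{i\ge1}\theta_i\le4\varepsilon/\eta_T=1/2$, and $\theta_0\ge1/2$. The quadratic piece is thus active, and (4.2) gives $f_{T+1}(y)\le2\varepsilon^2<6\eta_{T+1}$, as required.

By Lemma 4.1, every method has, for some pattern, a cost $k$ with

$$\tau^k\le10^T\eta_1\cdots\eta_T=10^T\eta_T^2/\eta_1. \tag{4.3}$$

Given a large $\Lambda$, choose $T$ and $\eta_1\in(27^{-2},27^{-1}]$ so that $\eta_T=32\sqrt{\log\Lambda}/\Lambda$. Then $T=O(\log\log\Lambda)$ and $R/\varepsilon=32\sqrt T/\eta_T\le\Lambda$. Taking logarithms in (4.3) proves the second bound. ∎

In Example 4.2, each level is much weaker than the one before. A pseudomonotone map can have many levels of equal strength.

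**Example 4.3.** Let $m=5+\log T$. For $1\le j\le T$ define the affine functions

$$\ell_j=6m-c_j-\bar c_j,\qquad\ell_{T+j}=c_j-m,\qquad\ell_{2T+j}=\bar c_j-8m.$$

Let $B$ be the matrix with rows $\nabla\ell_i^T$. Then $B^TB$ is block diagonal with blocks $\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$, so $\|B\|^2=3$. We distribute a unit budget among the numbers $\exp\ell_i$ in the order of their indices:

$$S_i=\sum_{l\le i}\exp\ell_l,\qquad\pi_i=\min\{S_i,1\}-\min\{S_{i-1},1\},$$

where $S_0=0$. Since $\pi_1>0$, we may define

$$F(x)=\frac{B^T\pi(x)}{6\|\pi(x)\|}.$$

**Lemma 4.2.** *In Example 4.3, $(F,\mathbf 1)$ is a pseudomonotone $R$-instance with $R=9m\sqrt T$, and $\|F\|<1/3$ everywhere.*

*Proof.* Clearly $\|F\|\le\sqrt3/6$. As a function of $\ell\in\mathbb R^{3T}$, the vector $\pi$ is locally Lipschitz, and it is smooth outside the null set where some $S_i$ equals $1$. At a point outside this set, let $I$ be the number of indices $i\ge1$ with $S_i<1$. Then $d\pi_i=\pi_i\,d\ell_i$ for $i\le I$, $d\pi_{I+1}=-\sum_{i\le I}\pi_i\,d\ell_i$ if $I<3T$, and the other differentials vanish. Hence $\|d\pi\|\le\sqrt2\|\pi\|\|d\ell\|$, and $\pi/\|\pi\|$ is $\sqrt2$-Lipschitz in $\ell$. The Lipschitz constant of $F$ is thus at most $3\sqrt2/6<1$.

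For $0\le t\le3T$, put

$$\Psi_t(x)=\sum_{i=1}^{3T}\min\{1,(t-i+1)_+\}\exp\ell_i(x).$$

This function is convex in $x$, and continuous and strictly increasing in $t$, with $\Psi_0=0$. Let $t(x)$ be the largest $t\in[0,3T]$ with $\Psi_t(x)\le1$. Then $B^T\pi(x)$ is the gradient of $\Psi_t$ at $x$ for the fixed value $t=t(x)$.

Suppose that $\langle F(x),y-x\rangle\ge0$ and $\langle F(y),x-y\rangle>0$. By convexity,

$$\Psi_{t(x)}(y)\ge\Psi_{t(x)}(x),\qquad\Psi_{t(y)}(x)>\Psi_{t(y)}(y).$$

These inequalities exclude $t(x)=t(y)$. If $t(x)<t(y)$, then $\Psi_{t(x)}(y)<1=\Psi_{t(x)}(x)$, which contradicts the first. In the same way, $t(y)<t(x)$ contradicts the second. So $F$ is pseudomonotone.

The function $S_{3T}$ is coercive on the orthant, and it equals $3T\exp(-m)<1$ at the point with $c_j=0$ and $\bar c_j=7m$ for all $j$. Its minimizer $x^*$ on the orthant therefore satisfies $S_{3T}(x^*)<1$. Hence $F(x^*)$ is a positive multiple of $\nabla S_{3T}(x^*)$, and $x^*$ solves (1.1). All $\ell_i(x^*)$ are negative, so $c_j(x^*)<m$ and $\bar c_j(x^*)<8m$. This gives $\|\mathbf 1-x^*\|\le9m\sqrt T$. ∎

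**Theorem 4.2.** *For $0<\tau<1$ and all large $\Lambda$,*

$$N_p\ge\Big\lfloor\Big(\frac\Lambda{324\log\Lambda}\Big)^2\Big\rfloor\frac{\log2}{\log(1/\tau)}.$$

*The bound remains true if the evaluation at $x^k$ reveals $F$ on the whole cube $\{y:\|y-x^k\|_\infty\le3\|F(x^k)\|\}$.*

*Proof.* We apply Lemma 4.1 to Example 4.3 with the nested sets

$$U_j=\{x\ge0:\ S_{T+j-1}(x)<\exp2\}.$$

By Lemma 4.2, the cube revealed at $x$ has half-width less than $1$, so each $\ell_i$ differs on it from $\ell_i(x)$ by at most $2$. If $x\ge0$ lies outside $U_j$, then $S_{T+j-1}\ge1$ on this cube, and $\pi_i=0$ there for $i\ge T+j$. This proves (a).

On $U_j$ we have $\ell_j<2$, so $\max\{c_j,\bar c_j\}>3m-1$. On $U_{j+1}$ we have $c_j<m+2\le(3m-1)/2$. So (b) holds with $h=3m-1$ and $\gamma_j=1/2$.

We next show that $r_F(x)>1/12$ for every $x\ge0$ outside $U_{T+1}$. At such a point, $\pi$ is a probability vector supported on the first $2T$ indices, so $\|\pi\|^2\ge1/(2T)$. Put $\xi_j=\pi_j/\|\pi\|$ and $\delta_j=\pi_{T+j}/\|\pi\|$. Then $\sum_j(\xi_j^2+\delta_j^2)=1$ and

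$$\bar c_j(F(x))=-\xi_j/6,\qquad c_j(F(x))=(\delta_j-\xi_j)/6.$$

The vector $\min\{x,F(x)\}$ agrees with $F(x)$ in the unselected coordinates, and in those selected coordinates with $c_j(x)\ge1$. If $c_j(x)<1$, then $\pi_{T+j}\le\exp(1-m)=\exp(-4)/T$. Such indices contribute at most $2\exp(-8)$ to $\sum_j\delta_j^2$. Using $\xi^2+\delta^2\le3\big(\xi^2+(\delta-\xi)^2\big)$, we obtain

$$36\,r_F(x)^2\ge\sum_j\xi_j^2+\sum_{j:\,c_j(x)\ge1}(\delta_j-\xi_j)^2\ge\frac{1-2\exp(-8)}3>\frac14.$$

Take $\varepsilon=1/12$. By Lemma 4.1, every method has, for some pattern, a cost $k$ with $\tau^k\le2^{-T}$. For $T=\lfloor(\Lambda/(324\log\Lambda))^2\rfloor$ and large $\Lambda$, we have $m\le3\log\Lambda$, and so $R/\varepsilon=108m\sqrt T\le\Lambda$. ∎

**Remark 4.1.** The predictor in (1.2) satisfies $\|\tilde x^k-x^k\|\le\beta_k\|F(x^k)\|$. Theorem 4.2 therefore applies to the iterates $x^k$ of (1.2) whenever all trial values of $\beta_k$ are at most $3$. Within that range, no choice of $\rho$ or $\mu$, and no deterministic rule for computing $\alpha_k$ from the observed values, removes the factor $1/\log(1/\tau)$.

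## 5. THE CONCLUSION

Theorems 3.1, 3.2, 4.1 and 4.2 prove (1.4) and (1.5) for deterministic methods on the instances of Definition 2.2. For monotone maps, the rule $x^{k+1}\ge\tau x^k$ adds a logarithmic term whose leading constant is exactly $2$. For pseudomonotone maps, it multiplies the cost by the order of $1/\log(1/\tau)$, up to logarithmic factors. Two points remain open. The bounds in (1.5) differ by a factor $\log^2\Lambda$, and our proof of Theorem 3.1 does not cover maps that are monotone only on the orthant.
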